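# The least feedback gain for the 1D heat equation with a long input delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the gain of a stabilizing output feedback can be for the 1D heat equation with reaction coefficient $q$, Neumann actuation and a known constant input delay $r$. The measurement is nonlocal, with a kernel $c$ of mean $c_0\ne0$. For $r\ge3\|c\|/|c_0|$ and every $\kappa>0$, we find the best exponential growth rate under $u(t)=k(t)y(t)$, $|k(t)|\le\kappa$. Up to the root-locus breakaway gain $\kappa_*\approx e^{qr-1}/(|c_0|r)$, time variation does not help, and the rate $q$ can be lowered by at most $13/(12r)$. Above $\kappa_*$, a periodic switch between $\kappa$, $0$ and $-\kappa$ achieves every decay rate below that of the unobservable modes, without an observer or a predictor. If also $qr\ge13/12$, no controller of any structure with $L^2$-gain at most $\kappa_*$ is exponentially stabilizing. We obtain exact thresholds for all $r>0$ in two cases: decay faster than a given rate $\delta$ with $0<q+\delta<\pi^2/2$, for sensors without overshoot, and arbitrarily fast decay, for measurement at the unactuated end.

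## I. Introduction

A constructive method for finite-dimensional observer-based control of parabolic PDEs was developed in [1]. For the heat equation with Neumann actuation and nonlocal measurement, Katz and Fridman [2] proved that any constant input delay can be compensated by a chain of $M$ sub-predictors, or by a classical predictor, combined with an observer of $N+1$ modes. In their example, $r=1.2$ leads to $M=18$ and $N=90$. Input delay was later treated for boundary measurement in [3], for semilinear equations in [4] and for nonautonomous equations in [5]. These designs use dynamic controllers.

Stabilization by a time-varying static gain is the subject of Brockett's problem [6]. For systems with delay, the main tool is act-and-wait control [7], [8]. It gives deadbeat control of a first-order unstable plant for any delay [9]. Periodic delayed feedback achieves fixed-time stabilization of finite-dimensional plants [10], and static output-feedback versions appeared recently in [11]. Thus it is known, in finite dimensions, that delays and time-varying gains can replace an observer. As for the size of the gain, the scalar equation $\dot x(t)=-\gamma x(t-r)$ has nonoscillating solutions exactly when $\gamma r\le1/e$ (see [12]). To our knowledge, the least stabilizing gain has not been found for a delayed parabolic PDE with an arbitrary number of unstable modes.

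Here we ask how far the controllers of [2] can be reduced, both in dimension and in gain. For long delays the two limits are reached together. Under the observability assumption of [2], the infimum of the $L^2$-gains of all exponentially stabilizing controllers is the breakaway gain $\kappa_*$ of the leading branch of the root locus. Every larger gain suffices for a controller that consists of a periodic switch alone (Theorem 1). The threshold does not depend on the desired decay rate. If all modes are observable, the optimal growth rate jumps at $\kappa_*$ from about $q-1/r$ to $-\infty$. Theorems 2 and 3 remove the restriction on the delay in two cases, and the first of them covers the example of [2].

The lower bound is an exponentially weighted form of the instability circle criterion [13]. The main work is to show that it is sharp. We first steer one initial state to zero by moving slowly along the real root locus, through the breakaway point. This step uses input shaping [14] and is related to flatness-based motion planning [15]. We then show that one such trajectory is enough to stabilize all initial states, with no increase of the gain bound. A related collapse of growth rates, in the absence of a dominated splitting, is known for matrix products [16].

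*Notations and preliminaries:* We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. The Neumann Laplacian $A$ has eigenvalues $-\lambda_n=-n^2\pi^2$, $n\ge0$, and the orthonormal eigenbasis $\phi_0=1$, $\phi_n=\sqrt2\cos n\pi x$. For a function or a measure on $\mathbb R$ we put
$$\hat f(\zeta)=\int e^{\zeta t}f(t)\,dt,\qquad \hat\sigma(\zeta)=\int e^{\zeta t}\,d\sigma(t).$$
Convolution is denoted by $*$, the unit mass at $h$ by $\mathbf d_h$, and $\max(t,0)$ by $t_+$.

We use the following fact [17, Ch. 3]. Let $\mathcal M$ be a trace class operator, and let $e_j$ be the sum of its principal minors of order $j$ in an orthonormal basis. Then $\det(I-w\mathcal M)=1+\sum_{j\ge1}(-w)^je_j$ is entire, and its zeros are the reciprocals of the nonzero eigenvalues of $\mathcal M$.

## II. Constant gains vs switched gains

The plant is that of [2]:
$$z_t=z_{xx}+qz,\qquad z_x(0,t)=0,\qquad z_x(1,t)=u(t-r),\tag{1}$$
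$$y(t)=\langle c,z(\cdot,t)\rangle .\tag{2}$$
Here $x\in[0,1]$, $r>0$, $c$ and $z(\cdot,0)$ belong to $L^2(0,1)$, and $u(t)=0$ for $t<0$. Let $b_n=\phi_n(1)$ and $c_n=\langle c,\phi_n\rangle$. We assume throughout that $c_0\ne0$. Subsections A and B use only the boundedness of $\{c_n\}$. They therefore apply also to $y(t)=z(0,t)$, for which $c_n=\phi_n(0)$.

Given $\kappa>0$, consider the control laws
$$u(t)=k(t)y(t),\qquad k\text{ measurable},\qquad |k(t)|\le\kappa .\tag{3}$$
The *optimal growth rate* $\Lambda(\kappa)$ is the infimum of all $s\in\mathbb R$ for which some law (3) and some $D>0$ give
$$\|z(\cdot,t)\|\le De^{st}\|z(\cdot,0)\|\quad\text{for all } t\ge0\text{ and all } z(\cdot,0).\tag{4}$$

Let $\lambda_c$ be the smallest $\lambda_n$ with $c_n=0$, and let $\lambda_c=\infty$ if there is none. An unobservable mode produces no input, so
$$\Lambda(\kappa)\ge q-\lambda_c.\tag{5}$$
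For a decay rate $\delta$, the observability assumption of [2] amounts to $q-\lambda_c<-\delta$.

The constant gain that places a characteristic root at a real point $s$ has modulus
$$K(s)=\frac{e^{rs}}{|G(s)|},\qquad G(s)=\sum_{n\ge0}\frac{b_nc_n}{s-q+\lambda_n}.$$

We remove $q$ by the change of variables
$$\xi(t)=e^{-qt}z(\cdot,t),\quad v(t)=e^{-q(t+r)}u(t),\quad \eta(t)=\frac{e^{-qt}y(t)}{c_0},\quad \gamma=|c_0|e^{-qr}\kappa .$$
Then (3) becomes $v=\ell\eta$, where $\ell=c_0e^{-qr}k$ satisfies $|\ell|\le\gamma$. The modes $\xi_n=\langle\xi,\phi_n\rangle$ and the output obey
$$\dot\xi_n=-\lambda_n\xi_n+b_nv(t-r),\qquad \eta(t)=\sum_{n\ge0}\frac{c_n}{c_0}e^{-\lambda_nt}\xi_n(0)+(g*v)(t-r).\tag{6}$$
Here $g(t)=\sum_{n\ge0}a_ne^{-\lambda_nt}$ for $t>0$, $g(t)=0$ for $t\le0$, and $a_n=b_nc_n/c_0$. Note that $a_0=1$.

Solutions are understood in the sense of (6). Since $\sum_{n\ge1}\lambda_n^{-1}<\infty$, we have $g\in L^1_{loc}$, and each $v\in L^2_{loc}$ gives $\xi\in C([0,\infty),L^2(0,1))$ and $\eta\in L^2_{loc}$. The step method yields a unique closed-loop solution, and Young's inequality with an exponential weight shows that it grows at most exponentially.

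Define the meromorphic function
$$H(\zeta)=e^{r\zeta}\sum_{n\ge0}\frac{a_n}{\zeta-\lambda_n},\qquad \|H\|_\beta=\sup_{\omega\in\mathbb R}|H(\beta+i\omega)|.$$
For sufficiently negative $\operatorname{Re}\zeta$, (6) gives
$$\hat\eta(\zeta)=\sum_{n\ge0}\frac{c_n}{c_0}\,\frac{\xi_n(0)}{\lambda_n-\zeta}-H(\zeta)\hat v(\zeta).\tag{7}$$
Moreover, $K(q-\beta)=e^{qr}/|c_0H(\beta)|$. Hence $\kappa=K(q-\beta)$ is equivalent to $\gamma|H(\beta)|=1$.

### A. A lower bound and constant gains

**Lemma 1.** *Let $\beta>0$ differ from all $\lambda_n$, and let $\gamma\|H\|_\beta\le1$. If $\xi(0)=\phi_0$ and an input $v\in L^2_{loc}$ satisfies*
$$\int_0^\infty e^{2\beta t}v^2dt\le\gamma^2\int_0^\infty e^{2\beta t}\eta^2dt,\tag{8}$$
*then the right-hand side is infinite. Furthermore, $\Lambda(\kappa)\ge q-\beta$.*

*Proof.* Suppose that the right-hand side is finite. Then $\hat\eta$ and $\hat v$ belong to the Hardy space $H^2$ of the half-plane $\operatorname{Re}\zeta<\beta$. By (7) and analytic continuation, $\hat\eta+1/\zeta=-H\hat v$ in this half-plane and almost everywhere on its boundary. On the boundary, $1/\zeta=\int_{-\infty}^0e^{\zeta t}dt$. Plancherel's theorem gives
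$$\frac1{2\beta}+\int_0^\infty e^{2\beta t}\eta^2dt\le\|H\|_\beta^2\int_0^\infty e^{2\beta t}v^2dt\le\int_0^\infty e^{2\beta t}\eta^2dt,$$
which is impossible.

If $\Lambda(\kappa)<q-\beta$, some law (3) makes $e^{\beta t}\|\xi(t)\|$ square integrable for $\xi(0)=\phi_0$. Put $\eta=0$ for negative times. Restarting (6) at time $t-\varepsilon$, we get
$$|\eta(t)|\le C_\varepsilon\|\xi(t-\varepsilon)\|+\gamma\int_0^\varepsilon|g(\tau)|\,|\eta(t-r-\tau)|\,d\tau,\qquad t\ge\varepsilon.$$
Choose $\varepsilon$ with $\gamma\int_0^\varepsilon|g(\tau)|e^{\beta(r+\tau)}d\tau\le1/2$. Young's inequality on finite intervals then shows that $e^{\beta t}\eta\in L^2(0,\infty)$. Since (3) implies (8), this contradicts the first claim. ∎

**Lemma 2.** *Let $0<\beta_1<\beta_2<\pi^2$ and $\|H\|_{\beta_2}<H(\beta_1)$. Then the constant gain $\ell=-1/H(\beta_1)$ gives (4) for every $s>q-\beta_1$.*

*Proof.* In the half-plane $\operatorname{Re}\zeta\le\beta_2$, the function $H$ tends to zero at infinity and has a single, simple pole at $0$. On the boundary, $|\ell H|<1$. By the argument principle, $1+\ell H$ has exactly one zero there, namely $\beta_1$.

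Fix $\beta\in(0,\beta_1)$. From (7),
$$\hat v(\zeta)=\frac{\ell\,(\zeta-\pi^2)}{\zeta(1+\ell H(\zeta))}\cdot\left[\frac{\zeta}{\zeta-\pi^2}\sum_{n\ge0}\frac{c_n}{c_0}\frac{\xi_n(0)}{\lambda_n-\zeta}\right].$$
On $\operatorname{Re}\zeta<\beta$ the first factor is bounded and analytic, and the bracket has $H^2$ norm $O(\|\xi(0)\|)$. By the Paley–Wiener theorem, $V:=\|e^{\beta t}v\|_{L^2(0,\infty)}=O(\|\xi(0)\|)$.

Letting $\zeta\to0$ gives $\hat v(0)=-\xi_0(0)$, so that $\xi_0(t)=-\int_{t-r}^\infty v$. The Cauchy–Schwarz inequality yields
$$|\xi_0(t)|\le\frac{Ve^{-\beta(t-r)}}{\sqrt{2\beta}},\qquad |\xi_n(t)|\le e^{-\lambda_nt}|\xi_n(0)|+\frac{Ve^{-\beta(t-r)}}{\sqrt{\lambda_n-\beta}},\quad n\ge1.$$
Summing the squares proves (4) with $s=q-\beta$. ∎

### B. Switched gains

Let $0=\mu_0<\mu_1<\dots$ be those $\lambda_n$ for which $c_n\ne0$, and let $d\le\infty$ be their number. For an integer $1\le m\le d$, put
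$$\alpha_m=\frac{\mu_0+\dots+\mu_m}{m+1}\ \text{ if } m<d,\qquad \alpha_m=\infty\ \text{ if } m=d.$$
The numbers $\alpha_m$ increase, $\alpha_1\ge\pi^2/2$, and $\sup_m\alpha_m=\infty$.

Let $v$ be bounded and supported in $[0,\Theta]$, where $\Theta\ge r$. For $\xi(0)=\phi_0$ the output is the continuous function $\eta_v(t)=1+(g*v)(t-r)$. We call $v$ *$m$-admissible* if
$$\eta_v>0\text{ on }[0,\Theta],\qquad \|v/\eta_v\|_{L^\infty(0,\Theta)}<\gamma,\tag{9}$$
$$\hat v(0)=-1,\qquad \hat v(\mu_i)=0\quad(1\le i<m).\tag{10}$$
Such an input respects the gain bound and steers the first $m$ observable modes to zero, for one initial state. We first construct admissible inputs and then derive stabilizing gains from them.

**Lemma 3.** *Let $B>0$ differ from all $\lambda_n$. Assume that $B<\lambda_c$ and that $H$ has no zeros in $(0,B]$. Let $h_n>0$, $n\ge0$, satisfy $\sum h_n\le r$ and $\sum e^{-\lambda_nh_n}<\infty$. If*
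$$\gamma>\sup_{0<\beta\le B}\frac1{|H(\beta)|},\qquad \gamma>\frac{P}{|H(B)|},\qquad P:=\prod_{n\ge0}\coth\frac{|\lambda_n-B|h_n}{2},\tag{11}$$
*then there is an input that is $m$-admissible for every $m$.*

*Proof.* The infinite convolution of the measures $\mathbf d_0-e^{-\lambda_nh_n}\mathbf d_{h_n}$, $n\ge0$, converges in total variation to a measure $\sigma$ on $[0,r]$. Its transform is
$$\hat\sigma(\zeta)=\prod_{n\ge0}\big(1-e^{(\zeta-\lambda_n)h_n}\big).$$
The real zeros of $\hat\sigma$ are the $\lambda_n$, and they are simple. Also,
$$\int e^{Bt}d|\sigma|(t)\le\prod_{n\ge0}\big(1+e^{(B-\lambda_n)h_n}\big)=P\,|\hat\sigma(B)|.\tag{12}$$

Let $\psi=g*\sigma$. For $t>r$ we have $\psi(t)=\sum a_ne^{-\lambda_nt}\hat\sigma(\lambda_n)=0$. Thus $\psi$ is integrable and supported in $[0,r]$, and analytic continuation gives
$$\hat\psi(\zeta)=-e^{-r\zeta}H(\zeta)\hat\sigma(\zeta).\tag{13}$$
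On $[0,B]$ the zeros of $\hat\sigma$ cancel against the poles of $H$, so $\hat\psi$ does not vanish there. Multiply $\sigma$ and $\psi$ by a constant so that $\hat\psi(0)=1$. Then $\hat\psi>0$ on $[0,B]$, and the inequality between the outer terms of (12) is preserved.

For small $\varepsilon>0$, let $\Theta=r+B/\varepsilon$ and $\tilde X(t)=\exp(-\frac\varepsilon2(t-r)_+^2)$. Let $X=\tilde X$ on $(-\infty,\Theta]$ and $X=0$ on $(\Theta,\infty)$. Define
$$v(t)=\int X(t+r-\tau)\,d\sigma(\tau).$$
Since $\hat\sigma(0)=0$, this input is supported in $[0,\Theta]$. The function $Y=1-X$ vanishes for $t\le r$, and $v(\cdot-r)=-\sigma*Y$. Therefore
$$\eta_v=1-\psi*Y=\psi*X,\qquad e^{r\zeta}\hat v(\zeta)=-\hat\sigma(\zeta)\hat Y(\zeta).$$
The function $\hat Y(\zeta)+1/\zeta$ extends to an entire function. Hence $\hat v(\lambda_n)=0$ for $n\ge1$, and $\hat v(0)=\hat\sigma'(0)=-\hat\psi(0)=-1$. This proves (10).

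To prove (9), let $t\in[0,\Theta]$ and $\beta=\varepsilon(t-r)_+\in[0,B]$. Uniformly in $t$ and in $|\tau|\le r$,
$$\tilde X(t+\tau)=X(t)e^{-\beta\tau}(1+O(\varepsilon)).$$
Consequently $\eta_v(t)=X(t)\big(\hat\psi(\beta)+O(\varepsilon)\big)$, which is positive for small $\varepsilon$.

If $t\le\Theta-r$, the truncation of $\tilde X$ does not affect $v(t)$. By (13),
$$\frac{v(t)}{\eta_v(t)}=\frac{e^{-r\beta}\hat\sigma(\beta)}{\hat\psi(\beta)}+O(\varepsilon)=-\frac1{H(\beta)}+O(\varepsilon).$$
If $t>\Theta-r$, then $\beta=B+O(\varepsilon)$. Using $0\le X\le\tilde X$, (12) and (13), we obtain
$$\frac{|v(t)|}{\eta_v(t)}\le\frac{e^{-rB}\int e^{B\tau}d|\sigma|(\tau)}{\hat\psi(B)}+O(\varepsilon)\le\frac P{|H(B)|}+O(\varepsilon).$$
By (11), condition (9) holds for small $\varepsilon$. ∎

**Proposition 1.** *Assume that an $m$-admissible input exists, and let $0<\alpha<\min(\alpha_m,\lambda_c)$. Then some periodic, piecewise constant gain $k$ with values in $\{-\kappa,0,\kappa\}$ gives (4) with $s=q-\alpha$.*

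*Proof.* The gain will act on $[0,\Theta]$ and vanish on the rest of a period of length $\Theta+r+T$, where $T$ is large.

*Step 1: the monodromy operator.* For $\ell\in L^\infty(0,\Theta)$, extended by zero, the map $\xi(0)\mapsto\xi(\Theta+r)$ is
$$\Phi(\ell)=e^{A(\Theta+r)}+\sum_{0\le j\le\Theta/r}\mathcal B\,\ell\,(\mathcal V\ell)^j\,\mathcal C.\tag{14}$$
Here $\ell$ acts on $L^2(0,\Theta)$ by multiplication, $\mathcal C\xi(0)$ is the free output in (6), and
$$\mathcal Vv=(g*v)(\cdot-r),\qquad \langle\mathcal Bv,\phi_n\rangle=b_ne^{-\lambda_n\Theta}\hat v(\lambda_n).$$
The operators $\mathcal B$ and $\mathcal C$ are Hilbert–Schmidt, and $\mathcal V$ is compact because $g\in L^1_{loc}$. In particular, $\Phi$ is a continuous polynomial in $\ell$, and $\|\Phi(\ell)\|\le C$ for $\|\ell\|_\infty\le\gamma$, with some constant $C$.

The input vanishes on the last $r$ time units of each period. Hence the monodromy operator is $e^{AT}\Phi(\ell)$, and it suffices to make its spectral radius smaller than $e^{-\alpha(\Theta+r+T)}$.

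The unobservable modes span an invariant subspace, on which this bound holds because $\alpha<\lambda_c$. It remains to treat the diagonal block $(\Phi_{ij})$ of the observable modes, numbered like the $\mu_i$. For these modes, let $\tilde b_i$ and $\tilde c_i$ denote the nonzero numbers $b_n$ and $c_n/c_0$.

If $\eta_v>0$ on $[0,\Theta]$, the gain $\ell_v=v/\eta_v$ generates the input $v$ from $\xi(0)=\phi_0$. Therefore
$$\Phi_{00}(\ell_v)=1+\hat v(0),\qquad \Phi_{i0}(\ell_v)=\tilde b_ie^{-\mu_i\Theta}\hat v(\mu_i),\quad i\ge1.\tag{15}$$

*Step 2: nondegeneracy.* Let $U_j$ be the minor of $(\Phi_{il})$ with rows $0,\dots,j-1$ and columns $1,\dots,j$, and put $U_0=1$. We show that the $m$-admissible input $v$ can be chosen so that $U_j(\ell_v)\ne0$ for all $j<m$.

Let $v_1$ be bounded and supported in $[\Theta-r,\Theta]$. Then $\eta_{v_1}=1$ on $[0,\Theta]$, so $\ell_{v_1}=v_1$. Only the term $j=0$ remains in the sum (14), and it contributes
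$$\tilde b_i\tilde c_le^{-\mu_i\Theta}\,\hat v_1(\mu_i-\mu_l)$$
to $\Phi_{il}$. Distinct exponentials are linearly independent on any interval. For $0\le i,l<m$ we may thus prescribe $\hat v_1(\mu_i-\mu_l)$ to be $-1$ if $i=l$, $0$ if $i>l$, and a common real number $R$ if $i<l$.

The matrix that defines $U_j$ is then a constant matrix plus $R$ times an invertible triangular matrix. Fix $R$ so large that all $U_j(v_1)$, $j<m$, are nonzero. The input $v_1$ satisfies (10), although it may violate the gain bound.

Consider the segment $v_\varepsilon=(1-\varepsilon)v+\varepsilon v_1$, $0\le\varepsilon\le1$. Along it, (10) holds and $\eta_{v_\varepsilon}=(1-\varepsilon)\eta_v+\varepsilon>0$ on $[0,\Theta]$. Hence $\varepsilon\mapsto\ell_{v_\varepsilon}$ is real analytic with values in $L^\infty(0,\Theta)$. The product $\prod_{j<m}U_j(\ell_{v_\varepsilon})$ is analytic on $[0,1]$ and nonzero at $\varepsilon=1$, so it is nonzero for all small $\varepsilon>0$. For such $\varepsilon$, (9) holds as well. We replace $v$ by one of these $v_\varepsilon$.

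*Step 3: the leading minors.* By (15) and linear independence, there are bounded functions $w_0,\dots,w_{m-1}$ on $[0,\Theta]$ with the following property. For small $\theta\in\mathbb R^m$, the gain $\ell^\theta$ associated with the input $v+\sum\theta_iw_i$ satisfies
$$\Phi_{i0}(\ell^\theta)=\theta_i,\qquad 0\le i<m.$$

Let $\Delta_j(\theta)$ be the leading principal minor of order $j$ of $(\Phi_{il}(\ell^\theta))$, and let $\Delta=(\Delta_1,\dots,\Delta_m)$. Expansion along the first column shows that $\Delta(0)=0$ and that $\Delta'(0)$ is triangular, with diagonal entries $\pm U_0,\dots,\pm U_{m-1}$. Thus $\Delta'(0)$ is invertible. Choose $\rho>0$ such that
$$\|\ell^\theta\|_\infty<\gamma,\qquad |\theta-\Delta'(0)^{-1}\Delta(\theta)|\le\rho/2\qquad\text{for }|\theta|\le\rho.$$

*Step 4: waiting.* The observable block of the monodromy operator is $\mathcal M=(e^{-\mu_iT}\Phi_{il}(\ell^\theta))$, which is of trace class. With $\mu(S)=\sum_{i\in S}\mu_i$, the coefficients of its determinant are
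$$e_j(\theta,T)=\sum_{|S|=j}e^{-T\mu(S)}\det\Phi_{SS}(\ell^\theta),\qquad |\det\Phi_{SS}|\le C^j.$$
Among sets of size $j$, the unique minimizer of $\mu(S)$ is $\{0,\dots,j-1\}$. By dominated convergence,
$$F_j(\theta,T):=e^{T(\mu_0+\dots+\mu_{j-1})}e_j(\theta,T)\to\Delta_j(\theta)\qquad(T\to\infty),$$
uniformly for $|\theta|\le\rho$.

Let $F=(F_1,\dots,F_m)$. For large $T$, the continuous map $\theta\mapsto\theta-\Delta'(0)^{-1}F(\theta,T)$ sends the ball $|\theta|\le\rho$ into itself. Brouwer's theorem gives a point $\theta_T$ at which $e_1=\dots=e_m=0$.

If $m=d$, then $\mathcal M$ has spectral radius zero at $\theta_T$. Otherwise, $\mu(S)\ge j\alpha_m$ whenever $|S|=j>m$. For $T\ge1$ this gives
$$|e_j|\le Q^j\quad(j>m),\qquad Q=Ce^{-(T-1)\alpha_m}\sum_ie^{-\mu_i}.$$
Hence $|\det(I-w\mathcal M)-1|\le1/2$ for $|w|\le1/(3Q)$, and the spectral radius of $\mathcal M$ is at most $3Q$. Since $\alpha<\alpha_m$, we can fix $T$ so large that $3Q<e^{-\alpha(\Theta+r+T)}$.

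*Step 5: three gain values.* Put $\ell=\ell^{\theta_T}$. Pulse-width modulation gives piecewise constant functions $\ell_p:[0,\Theta]\to\{-\gamma,\gamma\}$ that converge to $\ell$ in the weak-star sense. Since $\mathcal B$ and $\mathcal V$ are compact, $\mathcal B\ell_p\to\mathcal B\ell$ and $\mathcal V\ell_p\to\mathcal V\ell$ strongly. Since $\mathcal C$ is compact, (14) shows that $\Phi(\ell_p)\to\Phi(\ell)$ in norm. The spectral radius is upper semicontinuous, so the required strict bound holds for $\ell_p$ when $p$ is large. ∎

**Remark 1.** No modes are truncated in this proof. The equations $e_1=\dots=e_m=0$ are solved for the full PDE, so the tail need not be small. A nonzero initial input in $L^2(-r,0)$ is also allowed. It has left the delay line by the end of the first period, and its norm is then added to $\|z(\cdot,0)\|$ in (4).

### C. Long delays

We now show that the lower bound of Subsection A meets the construction of Subsection B when
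$$c\in L^2(0,1),\qquad r\ge3\|c\|/|c_0|.\tag{16}$$
Note that (16) implies $r\ge3$. Put $B=3/r\le1$ and write
$$H(\zeta)=\frac{e^{r\zeta}}\zeta J(\zeta),\qquad J(\zeta)=1-\sum_{n\ge1}\frac{a_n\zeta}{\lambda_n-\zeta}.$$
The Cauchy–Schwarz inequality and $\sum_{n\ge1}\lambda_n^{-2}=1/90$ give
$$E:=\sum_{n\ge1}\frac{|a_n|\lambda_n}{(\lambda_n-1)^2}\le\Big(\frac{\pi^2}{\pi^2-1}\Big)^2\frac{\|c\|}{\sqrt{45}\,|c_0|}\le\frac r{16}.$$
For $0<\beta\le B$ and $n\ge1$ we have $\lambda_n-\beta\ge8$. Therefore
$$|J'(\beta)|\le E,\quad |J''(\beta)|\le\frac E4,\quad |J(\beta)-1|\le\beta E\le\frac3{16},\quad \frac E{J(\beta)}\le\frac r{13},\tag{17}$$
and consequently
$$\frac{E}{4J(\beta)}+\frac{E^2}{J(\beta)^2}\le\frac r{52}+\frac{r^2}{169}<\frac{r^2}9\le\frac1{\beta^2}.\tag{18}$$

*The breakaway point.* By (17) and (18), $H$ is positive on $(0,B]$, and
$$(\ln H)''=\beta^{-2}+J''/J-(J'/J)^2>0.$$
The derivative $(\ln H)'=r-1/\beta+J'/J$ is negative near $0$ and positive at $B$. Thus $H$ has a unique minimizer $\beta_*$ on $(0,B]$, and $|r-1/\beta_*|\le r/13$. Put $\gamma_*=1/H(\beta_*)$. Since $\beta e^{-r\beta}$ is maximal at $\beta=1/r$,
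$$\frac1{J(1/r)}\le er\gamma_*\le\frac1{J(\beta_*)}.\tag{19}$$

*The frequency response.* Let $\zeta=\beta+i\omega$ with $0<\beta\le B$. Then
$$J(\zeta)-J(\beta)=-\sum_{n\ge1}\frac{a_n\lambda_n}{\lambda_n-\beta}\cdot\frac{i\omega}{\lambda_n-\beta-i\omega}.$$
This difference has modulus at most $E|\omega|$, and its real part has modulus at most $E\omega^2/8$. By (18),
$$|J(\zeta)|^2\le J(\beta)^2+\omega^2\big(J(\beta)E/4+E^2\big)\le J(\beta)^2|\zeta|^2/\beta^2.$$
It follows that
$$\|H\|_\beta=H(\beta),\qquad 0<\beta\le B.\tag{20}$$

*The conditions of Lemma 3.* Take $h_0=r/2$ and $h_n=\frac r6n^{-3/2}$ for $n\ge1$. Then $\sum h_n\le r$, and $(\lambda_n-B)h_n/2\ge2\sqrt n$ for $n\ge1$. Comparison with an integral gives
$$\sum_{n\ge1}\ln\coth(2\sqrt n)\le\sum_{n\ge1}\frac2{e^{4\sqrt n}-1}\le\frac{2}{1-e^{-4}}\cdot\frac{13}8e^{-4}<0.07.$$
Hence $P\le e^{0.07}\coth(3/4)<1.7$. By (17),
$$\frac{H(1/r)}{H(B)}\le3e^{-2}\cdot\frac{17}{13}<0.54.$$
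Thus $P/H(B)<1/H(1/r)\le\gamma_*$, and (11) holds for every $\gamma>\gamma_*$.

These estimates lead to the main result.

**Theorem 1.** *Consider (1), (2) with $c_0\ne0$, under condition (16). The function $K$ has a unique maximizer $s_*$ on $[q-3/r,q)$. Put $\kappa_*=K(s_*)$. Then*
$$\frac{13}{14r}\le q-s_*\le\frac{13}{12r},\qquad \kappa_*=\frac{e^{qr-1}}{|c_0|r}\big(1+O(1/r)\big),$$
*where the implied constant depends only on $c$. Moreover:*

*(i) If $0<\kappa\le\kappa_*$, then $\Lambda(\kappa)$ is the unique solution $s\in[s_*,q)$ of $K(s)=\kappa$. Constant gains alone give the same infimum.*

*(ii) If $\kappa>\kappa_*$, then $\Lambda(\kappa)=q-\lambda_c$, which is $-\infty$ when all $c_n\ne0$. For each $s>q-\lambda_c$, a periodic, piecewise constant gain with values in $\{-\kappa,0,\kappa\}$ gives (4).*

*(iii) Let $qr\ge13/12$, so that $s_*\ge0$, and let $z(\cdot,0)\equiv1$. If an input $u\in L^2_{loc}$ satisfies*
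$$\int_0^tu^2d\tau\le\kappa_*^2\int_0^ty^2d\tau\quad\text{for all }t\ge0,\tag{21}$$
*then $\int_0^\infty e^{-2s_*t}\|z(\cdot,t)\|^2dt=\infty$.*

*Proof.* We have $s_*=q-\beta_*$ and $\kappa_*=e^{qr}\gamma_*/|c_0|$. The bounds on $s_*$ follow from $|r-1/\beta_*|\le r/13$. The formula for $\kappa_*$ follows from (17) and (19), because $E$ does not depend on $r$.

(i) The function $H$ decreases from $\infty$ to $1/\gamma_*$ on $(0,\beta_*]$, so $\gamma H(\beta)=1$ has a unique solution $\beta$ there. Lemma 1 and (20) give $\Lambda(\kappa)\ge q-\beta$. For the reverse inequality, apply Lemma 2 with $\beta_2=\beta_*$ and $\beta_1<\beta$. The constant gain has modulus $1/H(\beta_1)<\gamma$, and we let $\beta_1\to\beta$.

(ii) Lemma 3 provides an $m$-admissible input for every $m$. Apply Proposition 1, using $\sup_m\alpha_m=\infty$, and recall (5).

(iii) If $s_*>0$, multiply (21) by $2s_*e^{-2s_*t}$ and integrate over $t\ge0$. If $s_*=0$, let $t\to\infty$. In both cases we obtain (8) with $\beta=\beta_*$ and $\gamma=\gamma_*$. By Lemma 1, $e^{-s_*t}y\notin L^2(0,\infty)$. It remains to use $|y|\le\|c\|\,\|z\|$. ∎

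**Remark 2.** Inequality (21) holds for every controller that starts at rest and has $L^2$-gain at most $\kappa_*$. The controller may be nonlinear, time-varying or infinite-dimensional. Suppose that (16) holds, $qr\ge13/12$ and $q-\lambda_c<-\delta<0$. Then $\kappa_*$ is the infimum of the $L^2$-gains of all controllers that achieve the decay rate $\delta$, and it is not attained. In particular, no choice of $M$, $N$ and of the gains in [2] can improve on the switched gain in this respect.

### D. Arbitrary delays

We say that a sensor has *no overshoot* if $g(t)\le1$ for all $t>0$. This means that the normalized impulse response never exceeds its final value.

**Theorem 2.** *Consider (1), (2) with any $r>0$. Assume that $c_0\ne0$, that the sensor has no overshoot, and that $0<q+\delta<\pi^2/2$. Then $\Lambda(\kappa)<-\delta$ if and only if*
$$\kappa>\kappa_\delta:=\max_{-\delta\le s<q}K(s).$$

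*Proof.* The function $f(t)=1-g(t-r)$ is nonnegative and equals $1$ for $t\le r$. Direct integration gives $H=\hat f$ for $0<\operatorname{Re}\zeta<\pi^2$. Hence $H$ is positive and strictly convex on $(0,\pi^2)$, and $\|H\|_\beta=H(\beta)$ there.

Let $\bar\beta$ minimize $H$ on $(0,q+\delta]$. If $\kappa\le\kappa_\delta$, then $\gamma H(\bar\beta)\le1$, and Lemma 1 gives $\Lambda(\kappa)\ge q-\bar\beta\ge-\delta$. Now let $\kappa>\kappa_\delta$, that is, $\gamma H(\bar\beta)>1$.

If $H'(\bar\beta)<0$, then $\bar\beta=q+\delta$. Choose $\beta_1<\beta_2$ slightly above $\bar\beta$, with $H(\beta_2)<H(\beta_1)$ and $\gamma H(\beta_1)>1$. Lemma 2 gives $\Lambda(\kappa)\le q-\beta_1<-\delta$.

Otherwise $H'(\bar\beta)=0$, so $\bar\beta$ minimizes the convex function $\hat f:\mathbb R\to(0,\infty]$. We construct a compactly supported subsolution, a device familiar from the theory of spreading speeds [18]. Fix $\gamma'<\gamma$ with $\gamma'H(\bar\beta)>1$, and then $B>0$ with $\gamma'\int_0^re^{B\tau}d\tau>1$. By monotone convergence and compactness, there is $R>0$ such that
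$$\gamma'\min_{|\beta|\le B}\int_{-R}^Rf(\tau)e^{\beta\tau}d\tau>1.$$

Let $w(t)=e^{-\varepsilon t^2/2}$ on $I=[-B/\varepsilon,B/\varepsilon]$ and $w=0$ elsewhere. If $t$ and $t-\tau$ lie in $I$, then
$$w(t-\tau)/w(t)=e^{\varepsilon t\tau-\varepsilon\tau^2/2}.$$
For $t\in I$ we bound $(f*w)(t)=\int f(\tau)w(t-\tau)d\tau$ from below by keeping part of the integral. We keep $\tau\in[0,r]$ if $t$ is within $R$ of the right end of $I$, $\tau\in[-r,0]$ if it is within $R$ of the left end, and $|\tau|\le R$ otherwise. By the choice of $B$ and $R$, each case gives $\gamma'(f*w)(t)\ge w(t)$, uniformly in $t$ for small $\varepsilon$.

Translate $I$ to $[0,\Theta]$, normalize so that $\int w=1$, and put $v=-w$. Then $\eta_v=f*w$, so $v$ is $1$-admissible. Proposition 1 yields $\Lambda(\kappa)\le q-\pi^2/2<-\delta$. ∎

For measurement at the unactuated end, the threshold for arbitrarily fast decay has a closed form.

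**Theorem 3.** *Consider (1) with $y(t)=z(0,t)$, any $q\in\mathbb R$ and any $r>0$. Then $\Lambda(\kappa)=-\infty$ if and only if*
$$\kappa>\kappa_\infty:=e^{qr}\max_{\nu>0}\ \nu\,|\sin\nu|\,e^{-r\nu^2}.$$
*If $r\ge1/10$, the maximizer $\nu_*$ is unique and lies in $(0,\pi)$. In this case parts (i) and (ii) of Theorem 1 hold with $s_*=q-\nu_*^2$ and $\kappa_*=\kappa_\infty$.*

*Proof.* Here $\lambda_c=\infty$ and $a_n=2(-1)^n$ for $n\ge1$, so
$$H(\zeta)=\frac{e^{r\zeta}}{\sqrt\zeta\,\sin\sqrt\zeta}=\frac{e^{r\zeta}}\zeta\prod_{n\ge1}\Big(1-\frac\zeta{\lambda_n}\Big)^{-1}.$$
The product shows that $H$ has no zeros, that $\|H\|_\beta=|H(\beta)|$ away from the poles, and that $\ln H$ is strictly convex on $(0,\pi^2)$. Let $\nu_*$ be a maximizer. If $\kappa\le\kappa_\infty$, Lemma 1 gives $\Lambda(\kappa)\ge q-\nu_*^2$.

Let $\kappa>\kappa_\infty$. The first inequality in (11) then holds for every $B$. Take $h_n=\frac r3(n+1)^{-3/2}$ and $B=\pi^2(j+\frac12)^2$ with an integer $j\ge1$. Then
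$$\frac{|\lambda_n-B|h_n}2\ge\frac{r\,|n-j-\frac12|}{\sqrt{n+1}}.$$
Each factor of $P$ with $n\le2j+1$ is therefore $O(\sqrt j)$. The remaining factors are at most $\coth(\frac r2\sqrt{n+1})$, and their product is bounded independently of $j$. Thus $\ln P=O(j\ln j)=o(B)$, whereas $1/|H(B)|=\sqrt Be^{-rB}$. The second inequality in (11) holds for large $j$. Lemma 3 and Proposition 1 give $\Lambda(\kappa)=-\infty$.

Finally, if $r\ge1/10$ and $\nu\ge\pi$, then
$$\nu e^{-r\nu^2}\le\pi e^{-r\pi^2}<\tfrac\pi2e^{-r\pi^2/4}.$$
The last expression is the value of the maximized function at $\nu=\pi/2$. Hence $\nu_*<\pi$, and uniqueness follows from strict convexity. Part (i) follows from Lemmas 1 and 2 as in Theorem 1. ∎

**Remark 3.** As $r\to0$ we have $\kappa_\infty\sim(2er)^{-1/2}$, while the first breakaway gain stays below $\pi e^{qr}$. For this sensor, the jump to $-\infty$ at the first breakaway point therefore does require a lower bound on the delay.

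### E. Numerical example

The example of [2] has $q=3$, $\delta=0.1$ and $c=\chi_{[0.3,0.6]}$, so $q+\delta<\pi^2/2$. We check that this sensor has no overshoot. The value $g(t)$ is the mean over $[0.3,0.6]$ of
$$p_t(x)=1+2\sum_{n\ge1}(-1)^ne^{-\lambda_nt}\cos n\pi x.$$
By Jacobi's triple product, with $\rho=e^{-\pi^2t}$,
$$p_t(x)=\prod_{j\ge1}(1-\rho^{2j})\big(1-2\rho^{2j-1}\cos\pi x+\rho^{4j-2}\big).$$
Thus $p_t$ increases on $[0,1]$. Its mean is $1$, so $p_t(0)\le1$. The series also gives
$$p_t(\tfrac12+a)+p_t(\tfrac12-a)=2p_{4t}(2a).$$
Taking $a=0$ shows that $p_t\le1$ on $[0,\frac12]$ for all $t>0$, and in particular on $[0.3,0.4]$. Taking $0\le a\le0.1$ then shows that the mean of $p_t$ over $[0.4,0.6]$ is at most $1$. Hence $g\le1$.

Theorem 2 gives the exact threshold for every $r>0$:
$$\kappa_\delta=\max_{0<\nu\le\sqrt{3.1}}\ e^{r(3-\nu^2)}\,\frac{\nu^2\sin\nu}{\sin0.6\nu-\sin0.3\nu}.$$
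Table I lists rounded values of this expression, together with the dimensions reported in [2].

| $r$ | 0.2 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| Sub-predictors [2], $(N,M)$ | (4, 1) | – | (41, 12) | – |
| Classical predictor [2], $N$ | – | 7 | 12 | 34 |
| Threshold $\kappa_\delta$ for (3) | 8.14 | 9.71 | 23.15 | 239.8 |

*Table I. Observer dimensions and gain thresholds. A dash means that [2] reports no value.*

For $r=0.2$ the maximum is at the endpoint, and a constant gain suffices. In the other three columns it is at the breakaway point, and the proof uses a switched gain.

## III. Conclusion

For the heat equation with delay $r\ge3\|c\|/|c_0|$, we found the optimal growth rate under every bound on a time-varying output gain. Below the breakaway gain, time variation brings no benefit. Above it, only the unobservable modes limit the decay rate, and neither an observer nor a predictor is needed. When also $qr\ge13/12$, the same number bounds from below the $L^2$-gain of every exponentially stabilizing controller.

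The switching times depend on the exact plant and delay. We give no estimates of the period, the constant $D$ in (4) or the robustness margins, and in these respects the designs of [2] may be preferable. The constant $3$ in (16) is not optimized, and the exact threshold for a general sensor and a short delay remains open.

## References

[1] R. Katz and E. Fridman, "Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs," *Automatica*, vol. 122, 2020.

[2] R. Katz and E. Fridman, "Sub-predictors and classical predictors for finite-dimensional observer-based control of parabolic PDEs," arXiv:2104.13294, 2021.

[3] H. Lhachemi and C. Prieur, "Predictor-based output feedback stabilization of an input delayed parabolic PDE with boundary measurement," arXiv:2105.08431, 2021.

[4] R. Katz and E. Fridman, "Global finite-dimensional observer-based stabilization of a semilinear heat equation with large input delay," arXiv:2112.14223.

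[5] K. Kunisch and S. S. Rodrigues, "Stabilization of nonautonomous linear parabolic equations with inputs subject to time-delay," arXiv:2511.16616, 2025.

[6] R. W. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

[7] T. Insperger, "Act-and-wait concept for continuous-time control systems with feedback delay," *IEEE Trans. Control Syst. Technol.*, vol. 14, no. 5, pp. 974–977, 2006.

[8] T. Insperger and G. Stépán, "Brockett problem for systems with feedback delay," *IFAC Proceedings Volumes*, vol. 41, no. 2, pp. 11491–11496, 2008.

[9] T. Insperger, P. Wahi, A. Colombo, G. Stépán, M. di Bernardo and S. J. Hogan, "Full characterization of act-and-wait control for first-order unstable lag processes," *J. Vib. Control*, vol. 16, 2010.

[10] B. Zhou, W. Michiels and J. Chen, "Fixed-time stabilization of linear delay systems by smooth periodic delayed feedback," *IEEE Trans. Autom. Control*, vol. 67, 2022.

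[11] K.-K. Zhang and E. Fridman, "Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems," arXiv:2610.38417, 2026. See also arXiv:2610.33878.

[12] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations*. Oxford University Press, 1991.

[13] R. W. Brockett and H. B. Lee, "Frequency-domain instability criteria for time-varying and nonlinear systems," *Proc. IEEE*, vol. 55, 1967.

[14] N. C. Singer and W. P. Seering, "Preshaping command inputs to reduce system vibration," *J. Dyn. Syst. Meas. Control*, vol. 112, 1990.

[15] B. Laroche, P. Martin and P. Rouchon, "Motion planning for the heat equation," *Int. J. Robust Nonlinear Control*, vol. 10, 2000.

[16] J. Bochi and I. D. Morris, "Continuity properties of the lower spectral radius," *Proc. London Math. Soc.*, vol. 110, 2015.

[17] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. American Mathematical Society, 2005.

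[18] H. F. Weinberger, "Long-time behavior of a class of biological models," *SIAM J. Math. Anal.*, vol. 13, 1982.
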